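# SUPERMODULAR AND QUADRATIC FUNCTIONS OF 0-1 VARIABLES AS MAXIMA OF FEW AFFINE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $f:\{0,1\}^n\to R$, let $\mu(f)$ be the least number of affine pieces of a polyhedral convex extension of $f$. Singer proved that $\mu(f)\le 2^n$ for every $f$ and that $\mu(f)\le\binom{n}{\lfloor n/2\rfloor}$ for submodular $f$. In §2 we characterize the sets on which every function with prescribed signs of its second differences agrees with an affine minorant. In §3 we show that $\mu(f)\le 25\cdot 2^n/\sqrt n$ for every quadratic $f$, without any sign assumption, and that this order is best possible. In §4 we show that the largest value of $\mu(f)$ for supermodular $f$ is $(2+o(1))2^n/n$ as $n\to\infty$. In §5 we apply these results to linear formulations, in the original variables, of submodular and quadratic 0-1 maximization.

## 1. INTRODUCTION

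Every real function $f$ on $C_n=\{0,1\}^n$ can be written as

$$f(x)=\max_{1\le i\le m}\Psi_i(x)\qquad(x\in C_n),\tag{1.1}$$

with $\Psi_1,\dots,\Psi_m:R^n\to R$ affine. We denote by $\mu(f)$ the least possible $m$. In his study of convex extensions, Singer [15] obtained (1.1) with $m=2^n$ for arbitrary $f$ (theorem 4.1). He showed that a submodular $f$ is the maximum of the affine pieces of its Lovász extension [11], and that $\binom{n}{\lfloor n/2\rfloor}$ of these pieces suffice (theorems 3.3 and 3.4). For supermodular $f$ and $n=3$ he obtained $m=2$ (proposition 4.1).

For supermodular functions in general dimension, the representations of Rosenmüller and Weidner [14] (see also [16], §6.2) and of Nemhauser and Wolsey [12] use on the order of $2^n$ pieces. We have not found a bound of smaller order stated in the literature, either for these functions or for arbitrary quadratic ones. Our main results determine the true order in both cases and, in the supermodular case, also the constant:

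$$\binom{n}{\lfloor n/2\rfloor}\le\max_{f\ \mathrm{quadratic}}\mu(f)\le 25\,\frac{2^n}{\sqrt n},\tag{1.2}$$

$$\max_{f\ \mathrm{supermodular}}\mu(f)=(2+o(1))\,\frac{2^n}{n}\qquad(n\to\infty).\tag{1.3}$$

In §2 we shall express $\mu(f)$ as a covering number, and show that an optimal representation (1.1) can be selected from the pieces of any convex tight extension of $f$. We shall also extend to arbitrary sign patterns the fact that a submodular function agrees with an affine minorant on every chain.

In §3 we shall prove (1.2). The proof of [15], theorem 3.4, covers $C_n$ by chains with the aid of Dilworth's theorem. We shall show that, up to a constant factor, no order structure is needed: one may prescribe an arbitrary set of $k+1$ points for each set of $k$ coordinates, and cover $C_n$ by translates of these sets. As a further consequence, the theorem extends, up to a constant factor, from the standard triangulation of the cube to all periodic ones.

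In §4 we shall prove (1.3). The upper bound is a short combination of the Nemhauser–Wolsey inequalities with covering codes. The main work is the lower bound, which must exclude all possible affine pieces. A dimension count gives only $2^n/(n+1)$, since an affine function can interpolate $n+1$ values. We shall construct a supermodular function for which, outside a negligible set, no affine minorant interpolates more than $(\frac12+o(1))n$ values.

In §5 we shall deduce that the Nemhauser–Wolsey inequalities indexed by an optimal covering code form a formulation of submodular maximization whose size is asymptotically optimal in the worst case.

We use the following terminology. We put $[n]=\{1,\dots,n\}$, and write $e_i$ for the unit vectors and $\mathbf 1$ for their sum. For $x,y\in C_n$, the *weight* of $x$ is $|x|=\sum_i x_i$, the Hamming distance is $d(x,y)$, and $x\wedge y$, $x\vee y$ are the coordinatewise minimum and maximum. The restriction of $x$ to $S\subseteq[n]$ is $x_S$. A *subcube* is obtained by fixing some coordinates. We put

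$$\partial_if(x)=f(x\vee e_i)-f(x\wedge(\mathbf 1-e_i)).$$

A function $f$ is *submodular* (*supermodular*) if $\partial_i\partial_jf\le0$ (respectively $\ge0$) for all $i\ne j$. It is *quadratic* if it is given by a polynomial of degree at most two.

As in [15], a *v-triangulation* is a triangulation of $[0,1]^n$ with all vertices in $C_n$. The associated *tight extension* of $f$ is the extension which is affine on each $n$-simplex. The corresponding affine functions on $R^n$ are its *pieces*.

## 2. CONTACT SETS AND CONVEX TIGHT EXTENSIONS

**Definition 2.1.** A set $T\subseteq C_n$ is a *contact set* of $f:C_n\to R$ if there is an affine $\Psi$ such that $\Psi\le f$ on $C_n$ and $\Psi=f$ on $T$.

Thus $\mu(f)$ is the least number of contact sets which cover $C_n$. Subsets of contact sets are contact sets, and adding an affine function to $f$ does not change its contact sets. The following facts are standard.

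**Lemma 2.1.** *Let $f:C_n\to R$.*

a) *If $x,y$ lie in a common contact set, and $x',y'\in C_n$ satisfy $x'+y'=x+y$, then $f(x)+f(y)\le f(x')+f(y')$.*

b) *A contact set of the restriction of $f$ to a subcube is a contact set of $f$.*

c) *There is a contact set with $n+1$ points.*

**Proof.** a) With $\Psi$ as in definition 2.1,
$$f(x)+f(y)=\Psi(x)+\Psi(y)=\Psi(x')+\Psi(y')\le f(x')+f(y').$$

b) The Hamming distance $\delta(x)$ from $x\in C_n$ to the subcube is an affine function of $x$. Extend the given minorant to an affine $\Psi$ on $R^n$, and take $\Psi-M\delta$ with $M$ large.

c) The affine minorants of $f$ form a nonempty polyhedron in a space of dimension $n+1$. It contains no line, since an affine function vanishing on $C_n$ is zero. Hence it has a vertex, at which at least $n+1$ of the inequalities $\Psi(x)\le f(x)$ are equalities. ∎

Every $f$ has a convex tight extension, obtained by refining the regular subdivision defined by $f$ to a triangulation (see [5], chapter 2). By [15], theorem 3.2, a tight extension is convex if and only if all its pieces are $\le f$ on $C_n$. The next lemma shows that all our upper bounds can be realized with such pieces.

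**Lemma 2.2.** *Every convex tight extension of $f$ has $\mu(f)$ pieces whose maximum on $C_n$ is $f$.*

**Proof.** Let $T\ne\emptyset$ be a contact set, with minorant $\Psi$. It is enough to find a piece which equals $f$ on $T$. Choose an $n$-simplex of the triangulation containing the barycentre $b$ of $T$, and let $\Psi'$ be its piece. At the vertices of this simplex we have $\Psi\le f=\Psi'$, whence $\Psi(b)\le\Psi'(b)$. On $T$, the function $\Psi-\Psi'=f-\Psi'$ is nonnegative and has mean $\Psi(b)-\Psi'(b)\le0$. So it vanishes on $T$. ∎

**Definition 2.2.** A *sign pattern* $\sigma$ consists of numbers $\sigma_{ij}=\sigma_{ji}\in\{-1,0,1\}$ $(i\neq j)$. We denote by $\mathcal F_\sigma$ the set of all $f:C_n\to R$ such that $\sigma_{ij}\partial_i\partial_jf\ge0$ for all $i\ne j$.

The constant patterns $-1$, $0$ and $1$ give the submodular functions, all functions and the supermodular functions, respectively.

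**Theorem 2.1.** *For a sign pattern $\sigma$ and a nonempty set $T\subseteq C_n$, the following are equivalent:*

1° *$T$ is a contact set of every $f\in\mathcal F_\sigma$.*

2° *$T$ is a contact set of every quadratic $f\in\mathcal F_\sigma$.*

3° *Whenever $x,y\in T$ differ in two coordinates $i\ne j$, we have*

$$\sigma_{ij}(x_i-y_i)(x_j-y_j)=-1.\tag{2.1}$$

**Proof.** The implication 1°⇒2° is clear.

2°⇒3°. Let $\varepsilon=(x_i-y_i)(x_j-y_j)=\pm1$. If (2.1) fails, then $f(z)=\varepsilon z_iz_j$ belongs to $\mathcal F_\sigma$. Exchange the $i$-th coordinates of $x$ and $y$ to obtain $x'$ and $y'$. Then $f(x)+f(y)-f(x')-f(y')=1$, contrary to lemma 2.1 a).

3°⇒1°. We use induction on $n$. For $n=1$ every function is affine. If some coordinate is constant on $T$, we apply the induction hypothesis and lemma 2.1 b).

Otherwise, let $L$ be a set of least cardinality among the $2n$ nonempty sets $\{x\in T\mid x_i=a\}$. Complementing the coordinate $i$ and changing the signs of all $\sigma_{ij}$ $(j\ne i)$ if necessary, we may assume that $L=\{x\in T\mid x_i=1\}$.

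We claim that $L$ has only one point. If not, some coordinate $j\ne i$ takes both values on $L$. The pair $(x_i,x_j)$ cannot take all four values on $T$, for (2.1) would then give both $\sigma_{ij}=1$ and $\sigma_{ij}=-1$. Hence $x_j$ has a constant value $b$ on $T\setminus L$. Then $\{x\in T\mid x_j=1-b\}$ is a proper subset of $L$, a contradiction.

Write $L=\{v\}$ and $u=v-e_i$, and let $f\in\mathcal F_\sigma$. For each $j\ne i$ there is $y\in T$ with $y_j\ne v_j$, and necessarily $y_i=0$. By (2.1), either $\sigma_{ij}=1$ and $u_j=0$, or $\sigma_{ij}=-1$ and $u_j=1$. The function $\partial_if$ is nondecreasing in $x_j$ in the first case and nonincreasing in the second. Consequently,

$$\partial_if(u)\le\partial_if(x)\qquad(x\in C_n).\tag{2.2}$$

The projection $T'=(T\setminus\{v\})\cup\{u\}$ of $T$ onto the subcube $\{x_i=0\}$ satisfies 3°. By induction there is an affine $\Psi'$, independent of $x_i$, with $\Psi'\le f$ on this subcube and $\Psi'=f$ on $T'$. By (2.2), the function $\Psi'(x)+x_i\,\partial_if(u)$ is a minorant of $f$ on $C_n$, and it equals $f$ on $T$. ∎

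**Remark 2.1.** a) For $\sigma\equiv-1$, condition 3° says that $T$ is a chain. Then 3°⇒1° is the feasibility of Edmonds' greedy solutions [6], that is, the implication 1°⇒6° of [15], theorem 3.3. Our induction extends the one used there. The exclusion of four values of $(x_i,x_j)$ is Buneman's condition for splits to form a tree [3], and $v$ is a leaf.

b) It is conjectured in [15], remark 3.4 b), that no v-triangulation of $[0,1]^3$ gives convex tight extensions for all supermodular functions. This is true for every $n\ge3$, for the familiar reason that three events of probability $\frac12$ cannot be pairwise disjoint.

Indeed, write $\frac12\mathbf 1=\sum_k\lambda_kv^k$ as a convex combination of vertices of one simplex, with all $\lambda_k>0$. The function $x_ix_j$ vanishes at $e_i$ and at $\mathbf 1-e_i$. If its tight extension is convex, it follows that $\sum_k\lambda_kv^k_iv^k_j\le0$. If this held for $x_1x_2$, $x_1x_3$ and $x_2x_3$, we would have $v^k_1+v^k_2+v^k_3\le1$ for all $k$, whence $\frac32\le1$.

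For comparison with §§3 and 4, we record two values which follow from classical arguments. Part a) uses Jeroslow's parity argument [9] (see also [8], proposition 4).

**Proposition 2.1.** a) *The maximum of $\mu(f)$ over all $f:C_n\to R$ is $2^{n-1}$.*

b) *The maximum over submodular $f$ is $\binom{n}{\lfloor n/2\rfloor}$. It is attained by the quadratic function $-|x|^2$.*

**Proof.** a) By lemma 2.1 b), the $2^{n-1}$ edges in direction $e_1$ are contact sets. Conversely, let $f$ be $1$ at points of even weight and $0$ elsewhere. Exchanging one coordinate in which two even points differ produces two odd points. By lemma 2.1 a), a contact set contains at most one even point.

b) The upper bound is [15], theorem 3.4. If $x\ne y$ have equal weights, then $|x\wedge y|^2+|x\vee y|^2>|x|^2+|y|^2$. By lemma 2.1 a), a contact set of $-|x|^2$ contains at most one point of weight $\lfloor n/2\rfloor$. ∎

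## 3. QUADRATIC FUNCTIONS AND PERIODIC TRIANGULATIONS

For a quadratic function with arbitrary signs we shall not describe the contact sets. We shall use only that parallel subcubes have the same contact sets, up to translation.

**Definition 3.1.** A *system* on $[n]$ is a family of sets $T_S\subseteq\{0,1\}^S$ with $|T_S|=|S|+1$, one for each $S\subseteq[n]$. Its *blocks* are the sets

$$T_S\times\{z\}\subseteq C_n\qquad\big(S\subseteq[n],\ z\in\{0,1\}^{[n]\setminus S}\big).\tag{3.1}$$

No relation between the different $T_S$ is assumed. Taking $S=\emptyset$ shows that every singleton is a block.

**Lemma 3.1.** *For every system on $[n]$, at least half of $C_n$ can be covered by at most $5\cdot2^n/\sqrt n$ blocks.*

**Proof.** Let $k=\lfloor\sqrt n/2\rfloor$. For $|S|=k$, put $\rho_S(x)=2^k/(k+1)$ if $x_S\in T_S$, and $\rho_S(x)=0$ otherwise. Let $\rho$ be the average of these $\binom nk$ functions, and let $\mathbb E$ denote the mean over $C_n$. Then $\mathbb E\rho=\mathbb E\rho_S=1$.

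The conditions $x_S\in T_S$ and $x_{S'}\in T_{S'}$ allow at most $(k+1)^2$ values of $x_{S\cup S'}$. Hence

$$\mathbb E(\rho_S\rho_{S'})\le2^{2k-|S\cup S'|}=2^{|S\cap S'|}.\tag{3.2}$$

Fix $S$, and choose $S'$ uniformly among the $k$-subsets of $[n]$. The right side of (3.2) counts the sets $Q\subseteq S$ contained in $S'$. Each $Q$ is contained in $S'$ with probability at most $(k/n)^{|Q|}$. Therefore

$$\mathbb E\rho^2\le(1+k/n)^k\le e^{1/4},\qquad \mathbb E(\rho-1)^2\le e^{1/4}-1<(5/9)^2.\tag{3.3}$$

Let $U\subseteq C_n$ have at least $2^{n-1}$ points, and let $\chi$ be its indicator function. By (3.3) and the Cauchy–Schwarz inequality,

$$\mathbb E(\rho\chi)=\mathbb E\chi+\mathbb E\big((\rho-1)(\chi-\tfrac12)\big)>\frac12-\frac59\cdot\frac12=\frac29.\tag{3.4}$$

Now $(k+1)\mathbb E(\rho\chi)$ is the average of $|U\cap(T_S\times\{z\})|$ over all pairs $(S,z)$ with $|S|=k$. Since $k+1>\sqrt n/2$, some block contains more than $\sqrt n/9$ points of $U$.

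We apply this repeatedly to the set $U$ of points not yet covered, and stop when at least half of $C_n$ is covered. The number of blocks used is at most $9\cdot2^{n-1}/\sqrt n+1$. This is at most $5\cdot2^n/\sqrt n$, because $2^n/\sqrt n\ge2$. ∎

**Theorem 3.1.** *For every system on $[n]$, the set $C_n$ can be covered by at most $25\cdot2^n/\sqrt n$ blocks.*

**Proof.** We use induction on $n$. For $n\le625$ the singletons suffice. For $n>625$, split $[n]$ into sets $A$ and $B$ of cardinalities $a=\lfloor n/2\rfloor\ge0.49n$ and $b=\lceil n/2\rceil$.

The sets $T_S$ with $S\subseteq A$ form a system on $A$. By lemma 3.1, at most $5\cdot2^a/\sqrt a$ of its blocks cover a set $Y\subseteq\{0,1\}^A$ with $|Y|\ge2^{a-1}$. Their products with the singletons of $\{0,1\}^B$ are blocks of the original system, and they cover $Y\times\{0,1\}^B$.

For each $u\in\{0,1\}^A\setminus Y$, the induction hypothesis for the system on $B$ gives a cover of $\{u\}\times\{0,1\}^B$ by at most $25\cdot2^b/\sqrt b$ blocks. The total number of blocks is at most

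$$2^n\Big(\frac5{\sqrt a}+\frac{25}{2\sqrt b}\Big)\le\frac{2^n}{\sqrt n}\Big(\frac5{0.7}+\frac{25}{\sqrt2}\Big)<25\,\frac{2^n}{\sqrt n}.\qquad∎$$

**Remark 3.1.** Bounding a second moment by the overlap of two random sets is a standard device in hypothesis testing (see e.g. [1]). The completion of a partial cover on a second group of coordinates is the "semi-direct sum" used by Cooper, Ellis and Kahng [4] for asymmetric covering codes.

**Theorem 3.2.** *Every quadratic $f:C_n\to R$ satisfies*

$$\mu(f)\le25\cdot2^n/\sqrt n.\tag{3.5}$$

*There are quadratic functions with $\mu(f)=\binom n{\lfloor n/2\rfloor}=(\sqrt{2/\pi}+o(1))\,2^n/\sqrt n$.*

**Proof.** For $S\subseteq[n]$, write the points of $C_n$ as $(u,z)$ with $u\in\{0,1\}^S$. By lemma 2.1 c), the function $u\mapsto f(u,0)$ has a contact set $T_S$ with $|S|+1$ points. Since $f$ is quadratic, $f(u,z)-f(u,0)$ is affine in $u$ for each fixed $z$. Thus $T_S$ is also a contact set of $u\mapsto f(u,z)$.

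By lemma 2.1 b), every block of this system is a contact set of $f$, and (3.5) follows from theorem 3.1. The second statement is proposition 2.1 b). ∎

Call a v-triangulation *periodic* if, for each $i$, the triangulation it induces on the facet $\{x_i=1\}$ is the translate by $e_i$ of the one it induces on $\{x_i=0\}$. The standard triangulation, which defines the Lovász extension, is periodic.

**Corollary 3.1.** *Every periodic v-triangulation of $[0,1]^n$ has a family of at most $25\cdot2^n/\sqrt n$ simplices of dimension $n$ whose vertices exhaust $C_n$. Every $f$ whose tight extension for this triangulation is convex is the maximum, on $C_n$, of the pieces belonging to this family.*

**Proof.** For each $S$, let $T_S$ be the vertex set of an $|S|$-simplex of the triangulation induced on $[0,1]^S\times\{0\}$. Applying periodicity to one coordinate outside $S$ at a time, we see that each block (3.1) is the vertex set of a face of some $n$-simplex. Theorem 3.1 gives the first statement. The second follows because the pieces of a convex tight extension are minorants of $f$. ∎

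**Remark 3.2.** We have not optimized the constant $25$, and (3.5) improves on $2^{n-1}$ only for $n>2500$. We do not know whether the lower bound in (1.2) is the exact value, nor whether the order $2^n/\sqrt n$ persists for polynomials of a fixed degree greater than two.

## 4. SUPERMODULAR FUNCTIONS

A *covering code* is a set $\Gamma\subseteq C_n$ such that every point of $C_n$ is at distance at most one from $\Gamma$. Let $K(n)$ be the least cardinality of a covering code. Kabatiansky and Panchenko [10] proved that

$$K(n)=(1+o(1))\,\frac{2^n}{n+1}\qquad(n\to\infty).\tag{4.1}$$

For $n=2^s-1\ge3$, the Hamming code is a covering code with exactly $2^n/(n+1)$ points, and it contains $0$ and $\mathbf 1$.

**Proposition 4.1.** *Every supermodular $f:C_n\to R$ satisfies $\mu(f)\le2K(n)$. If $n=2^s-1\ge3$, then*

$$\mu(f)\le\frac{2^{n+1}}{n+1}-2.\tag{4.2}$$

**Proof.** For $c\in C_n$, the two *stars*

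$$\{c\}\cup\{c+e_i\mid c_i=0\},\qquad\{c\}\cup\{c-e_i\mid c_i=1\}\tag{4.3}$$

satisfy condition 3° of theorem 2.1 for $\sigma\equiv1$, so they are contact sets of $f$. As $c$ runs through a covering code, they cover $C_n$. For the Hamming code, the second star of $0$ and the first star of $\mathbf 1$ are redundant. ∎

**Remark 4.1.** For $n=3$, (4.2) is the bound of [15], proposition 4.1. That the stars are contact sets also follows from the inequalities of [12], [13] (see §5). Covering designs were used in [2] for a related problem, that of quadratic reformulations with few auxiliary variables.

We shall now show that the factor $2$ in proposition 4.1 is asymptotically necessary. The idea is to lower a function of the weight on a sparse random set $W$. The points of a contact set which lie outside $W$ can then have no point of $W$ between them, in the following sense. For $x,y\in C_n$, put

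$$B(x,y)=\{w\in C_n\mid x\wedge y\le w\le x\vee y,\ |w|=|x|\}.\tag{4.4}$$

**Definition 4.1.** Let $W\subseteq C_n$. A set $T\subseteq C_n$ is *$W$-free* if

$$\big||x|-|y|\big|\le1\quad\text{and}\quad B(x,y)\cap W=\emptyset\qquad(x,y\in T).\tag{4.5}$$

Subsets of $W$-free sets are $W$-free. We fix the parameters

$$r=\lceil3\log_2n\rceil,\qquad p=r^2/\sqrt n,\qquad t=\lceil2r^2\sqrt n\,\rceil.\tag{4.6}$$

For all large $n$ they satisfy

$$p<1,\qquad t\ge4r,\qquad pt\ge2r^4,\qquad\ln(n+1)\le r/4.\tag{4.7}$$

**Lemma 4.1.** *For all sufficiently large $n$ there are sets $W\subseteq Z\subseteq C_n$, with $|Z|\le2p\cdot2^n$, such that on every $W$-free set disjoint from $Z$ at most $n/2+2t-1$ coordinates are nonconstant.*

**Proof.** Put each point of $C_n$ into $W$ independently with probability $p$. Let $Z$ consist of the points $x$ having at least one of the following properties:

(i) $x\in W$.

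(ii) $\big||x|-n/2\big|>t$.

(iii) There is $y$ with $d(x,y)>r$ such that $\{x,y\}$ is $W$-free.

(iv) There are sets $I\subseteq\{i\mid x_i=0\}$ and $J\subseteq\{j\mid x_j=1\}$ with $|I|=|J|=t$, and points $y^k$ $(k\in I\cup J)$, not necessarily distinct, which form a $W$-free set and satisfy

$$y^k_k\ne x_k,\qquad d(x,y^k)\le r\qquad(k\in I\cup J).\tag{4.8}$$

We estimate the expected proportion of points with each property. For (i) it is $p$. For (ii) it is at most $2e^{-2t^2/n}\le2e^{-8r^4}$, by Hoeffding's inequality [7].

For (iii), fix $x$, and let $y$ satisfy $\big||x|-|y|\big|\le1$ and $d=d(x,y)>r$. Among the $d$ coordinates in which they differ, $x$ has $\lfloor d/2\rfloor$ or $\lceil d/2\rceil$ ones. Hence

$$|B(x,y)|=\binom d{\lfloor d/2\rfloor}\ge\frac{2^d}{d+1}\ge\frac{2n^3}{n+1}\ge n^2.$$

So $x$ has property (iii) with probability at most $2^ne^{-pn^2}\le2^ne^{-n^{3/2}}$.

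For (iv), fix $x$ again. A pair $(k,y^k)$ satisfying (4.8) is specified by $k$ and at most $r-1$ further coordinates. By (4.7), the number of choices of $I$, $J$ and $(y^k)$ is therefore at most

$$(n+1)^{2rt}\le e^{r^2t/2}.\tag{4.9}$$

Fix one such choice. We may assume that the weights of any two of the $y^k$ differ by at most one, since otherwise they cannot form a $W$-free set.

Call $(i,j)\in I\times J$ *regular* if $y^i_j=1$ and $y^j_i=0$. By (4.8), for each $i$ the first condition fails for at most $r$ values of $j$. Likewise, for each $j$ the second fails for at most $r$ values of $i$. Thus there are at least $t^2-2rt\ge t^2/2$ regular pairs.

For a regular pair, $y^i$ has ones at both $i$ and $j$, while $y^j$ has zeros at both. Since $|y^j|\ge|y^i|-1$, there is a coordinate $l$ with $y^i_l=0$ and $y^j_l=1$. Take the least such $l$, and put

$$w^{ij}=y^i-e_j+e_l\in B(y^i,y^j).\tag{4.10}$$

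The point $w^{ij}$ differs from $x$ in at most $r+2$ coordinates, and these include $i$ and $j$. As $I$ and $J$ are disjoint, any given point equals $w^{ij}$ for at most $(r+2)^2/4\le r^2$ regular pairs. Hence (4.10) yields at least $t^2/(2r^2)$ distinct points, which do not depend on $W$.

If the $y^k$ form a $W$-free set, none of these points belongs to $W$. By (4.7), the probability of this is at most

$$e^{-pt^2/(2r^2)}\le e^{-r^2t}.\tag{4.11}$$

By (4.9) and (4.11), $x$ has property (iv) with probability at most $e^{-r^2t/2}$.

The bounds for (ii), (iii) and (iv) are all $o(p)$. For large $n$ we can therefore fix $W$ so that $|Z|\le2p\cdot2^n$.

Now let $T$ be a nonempty $W$-free set disjoint from $Z$, and let $x\in T$. For each coordinate $k$ which is nonconstant on $T$, choose $y^k\in T$ with $y^k_k\ne x_k$. Since (iii) fails for $x$, we have $d(x,y^k)\le r$. Since (iv) fails, one of the sets $\{i\mid x_i=0\}$ and $\{j\mid x_j=1\}$ contains at most $t-1$ nonconstant coordinates. Since (ii) fails, the other has at most $n/2+t$ elements. ∎

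**Theorem 4.1.** *There is an absolute constant $\gamma$ such that, for all sufficiently large $n$,*

$$\Big(2-\gamma\,\frac{(\ln n)^2}{\sqrt n}\Big)\frac{2^n}n\le\max_{f\ \mathrm{supermodular}}\mu(f)\le2K(n).\tag{4.12}$$

*In particular, this maximum is $(2+o(1))2^n/n$.*

**Proof.** By proposition 4.1 and (4.1), only the lower bound remains. Take $W$ and $Z$ from lemma 4.1, and put

$$f(x)=2|x|^2+g(x),\qquad g(x)\in\begin{cases}(-1,-\frac12)&\text{if }x\in W,\\ (0,\frac12)&\text{if }x\notin W.\end{cases}\tag{4.13}$$

We choose the values of $g$ as follows. For each affinely dependent set $A\subseteq C_n$, fix numbers $\lambda_x$ $(x\in A)$, not all zero, with $\sum\lambda_x=0$ and $\sum\lambda_xx=0$. We require that $\sum\lambda_xf(x)\ne0$. These requirements remove finitely many hyperplanes from the open box in (4.13), so they can all be met. Then no affine function agrees with $f$ on an affinely dependent set. Thus every contact set of $f$ is affinely independent.

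Any two sums of two values of $g$ differ by less than $3$. Since $\partial_i\partial_j(2|x|^2)=4$ for $i\ne j$, the function $f$ is supermodular.

Let $T$ be a contact set of $f$. We claim that $T\setminus Z$ is $W$-free. Let $x,y\in T\setminus Z$, and suppose first that $|x|\ge|y|+2$. Choose $i$ with $x_i=1$ and $y_i=0$, and replace $x,y$ by $x-e_i$, $y+e_i$. The quantity $2|x|^2+2|y|^2$ decreases by $4(|x|-|y|-1)\ge4$. Hence $f(x)+f(y)$ decreases strictly, contrary to lemma 2.1 a).

Suppose next that $w\in B(x,y)\cap W$, and put $w'=x+y-w$. Then $w'\in C_n$, $|w|=|x|$ and $|w'|=|y|$. Since $x,y\notin W$, (4.13) gives

$$g(w)+g(w')<0<g(x)+g(y).$$

Thus $f(w)+f(w')<f(x)+f(y)$, again contrary to lemma 2.1 a). This proves the claim.

By lemma 4.1, $T\setminus Z$ lies in a subcube of dimension at most $n/2+2t-1$. Being affinely independent, it has at most $n/2+2t$ points. The contact sets in a representation of $f$ must cover $C_n\setminus Z$, whence

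$$\mu(f)\ge\frac{(1-2p)2^n}{n/2+2t}=\frac{1-2p}{1+4t/n}\cdot\frac{2^{n+1}}n.\tag{4.14}$$

By (4.6), both $p$ and $t/n$ are $O((\ln n)^2/\sqrt n)$, and (4.12) follows. ∎

**Remark 4.2.** a) For $f$ as in (4.13), the function $f-f(0)$ is nonnegative and vanishes at $0$. Hence theorem 4.1 also holds for the convex games of [14].

b) Lovász [11] asked whether submodular functions are closer to convex or to concave functions. Apply theorem 4.1 to $-f$, and compare with proposition 2.1 b). In the worst case, a submodular function needs $(1+o(1))\sqrt{n/(2\pi)}$ times as many pieces in a polyhedral convex extension as are needed, in the worst case, in a polyhedral concave one.

## 5. APPLICATIONS TO COMBINATORIAL OPTIMIZATION

Let $h:C_n\to R$. By a *formulation* of the problem $\max h(C_n)$ we mean a finite system of linear inequalities in $(x,\eta)\in R^n\times R$ whose solutions with $x\in C_n$ are exactly the pairs satisfying $\eta\le h(x)$. Maximizing $h$ then amounts to maximizing $\eta$ subject to this system and to $x\in C_n$. No auxiliary variables are allowed. For their effect on the analogous problem for subsets of $C_n$, see [8].

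For submodular $h$ and $c\in C_n$, the following inequalities hold whenever $x\in C_n$ and $\eta\le h(x)$ ([12], [13]):

$$\eta\le h(c)+\sum_{c_j=0}\partial_jh(c)\,x_j-\sum_{c_j=1}\partial_jh(\mathbf 1)(1-x_j),\tag{5.1}$$

$$\eta\le h(c)+\sum_{c_j=0}\partial_jh(0)\,x_j-\sum_{c_j=1}\partial_jh(c)(1-x_j).\tag{5.2}$$

They follow by passing from $c$ to $x$ one coordinate at a time, through $c\vee x$ and $c\wedge x$ respectively, since each $\partial_jh$ is nonincreasing.

**Theorem 5.1.** a) *For every submodular $h$, the inequalities (5.1) and (5.2), with $c$ in a covering code of least cardinality, are a formulation with at most $(2+o(1))2^n/n$ inequalities. There are submodular functions for which every formulation has at least $(2-o(1))2^n/n$ inequalities.*

b) *Every quadratic $h$ has a formulation with at most $25\cdot2^n/\sqrt n$ inequalities. For $h(x)=|x|^2$, every formulation has at least $\binom n{\lfloor n/2\rfloor}$ inequalities.*

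**Proof.** Write an inequality of a formulation as $\alpha\eta\le\Psi(x)$, with $\Psi$ affine. Letting $\eta\to-\infty$ shows that $\alpha\ge0$. If $\alpha=0$, the inequality holds on all of $C_n$ and can be deleted. The remaining inequalities represent $h$ on $C_n$ as a minimum of affine functions. Conversely, every such representation gives a formulation. Hence the least size of a formulation is $\mu(-h)$.

Part b) now follows from theorem 3.2 and proposition 2.1 b), and the lower bound in a) from theorem 4.1. Finally, the right sides of (5.1) and (5.2) equal $h$ on the first and second star in (4.3), respectively. The stars of a covering code cover $C_n$, so these inequalities are a formulation. Their number is at most $2K(n)$, and (4.1) completes the proof. ∎

## REFERENCES

[1] L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi, On combinatorial testing problems. Ann. Statist. 38 (2010), 3063–3092.

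[2] M. Anthony, E. Boros, Y. Crama and A. Gruber, Quadratic reformulations of nonlinear binary optimization problems. Math. Program. 162 (2017), 115–144.

[3] P. Buneman, The recovery of trees from measures of dissimilarity. In: Mathematics in the archaeological and historical sciences. Edinburgh Univ. Press, Edinburgh, 1971, 387–395.

[4] J. N. Cooper, R. B. Ellis and A. B. Kahng, Asymmetric binary covering codes. J. Combin. Theory, Ser. A, 100 (2002), 232–249.

[5] J. A. De Loera, J. Rambau and F. Santos, Triangulations: structures for algorithms and applications. Springer, Berlin, 2010.

[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra. In: Combinatorial structures and their applications. Gordon and Breach, New York, 1970, 69–87.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963), 13–30.

[8] P. Hrubeš and N. Talebanfard, On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996.

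[9] R. G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities. Discrete Math. 11 (1975), 119–124.

[10] G. A. Kabatiansky and V. I. Panchenko, Unit sphere packings and coverings of the Hamming space. Problems Inform. Transmission 24 (1988), 261–272.

[11] L. Lovász, Submodular functions and convexity. In: Mathematical programming. The state of the art. Springer, Berlin, 1983, 235–257.

[12] G. L. Nemhauser and L. A. Wolsey, Maximizing submodular set functions: formulations and analysis of algorithms. Ann. Discrete Math. 11 (1981), 279–301.

[13] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, An analysis of approximations for maximizing submodular set functions I. Math. Program. 14 (1978), 265–294.

[14] J. Rosenmüller and H. G. Weidner, Extreme convex set functions with finite carrier: general theory. Discrete Math. 10 (1974), 343–382.

[15] I. Singer, Extensions of functions of 0-1 variables and applications to combinatorial optimization. INCREST Preprint Series in Mathematics No. 28, Bucharest, 1984.

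[16] M. Studený and T. Kroupa, Core-based criterion for extreme supermodular functions. Discrete Appl. Math. 206 (2016), 122–151.
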